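# A short convergence proof for nonoverlapping domain decomposition in optimal control of semilinear gas flow in networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the nonoverlapping domain decomposition proposed by Leugering, Martin, Schmidt and Sirvent for the optimality system of a time-discrete gas flow problem on a network, with monotone friction and without active compressors. We give a simpler proof of their convergence theorem. A linear combination of the two transmission conditions yields an energy identity that estimates the state on its own, so that no joint coercivity estimate for state and adjoint is needed. Of their four positivity assumptions along the iterates we use only a weakened form of the first, and we obtain geometric convergence in $H^1$. At flow-controlled nodes, where they leave the estimate to be adjusted, we assume an additional explicit inequality. It holds for bounded flows and adjoints if the time step is small, and an example shows that it cannot be omitted.

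**Keywords:** optimal control, gas networks, semilinear equations, nonoverlapping domain decomposition, Robin conditions

## 1. Introduction

We consider the optimal control of gas flow in a pipe network over one time step. The optimality system couples the pressure and the flow with two adjoint variables. Leugering, Martin, Schmidt and Sirvent (2017), cited below as LMSS, solve it by cutting the network at nodes and exchanging Robin data across the cuts. Their main result, Theorem 4, states that the iterates converge in $H^1$, together with their traces, if the friction is monotone and the four coefficients in their estimate (33) are positive. These coefficients depend on the iterates. They come from a single energy in which the terms coupling state and adjoint have to be absorbed by the squares of all four unknowns.

The aim of this article is to avoid that coupled estimate. The first step is to combine the two Robin conditions into a third. The first and the third give an energy whose dissipation involves only the state, apart from one remainder due to friction. This proves convergence of the state. The second step treats the adjoint. By then the coupling terms are square-summable sources, and their size is irrelevant. Three of the four positivity assumptions disappear, along with the estimates that produce them. The whole argument is in Sections 3.1 and 3.2.

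The third step concerns controlled boundary nodes. LMSS derive (33) without the contribution of these nodes. They mention that an adjustment is required, and assert local convergence for large values of the coefficients $\alpha_i,\beta_i$, which in their model means a small time step. Section 3.3 supplies the adjustment and shows by an example that it has to involve a further assumption. Section 4 proves that, if the assumptions hold strictly at the exact solution, the iterates exist and converge for nearby initial data.

The Robin iteration and the telescoping of interface energies are due to Lions (1990). Coupled conditions for state and adjoint, and their energy analysis, go back to Benamou (1996) and Benamou and Després (1997). For networks, see Lagnese and Leugering (2004), Leugering (2017) and, for $p$-type models, Leugering (2023). Engström and Hansen (2022) treat nonlinear elliptic equations without an adjoint by monotone operator splitting. We take the telescoping device from this literature, and we bound the friction terms much as LMSS do. To our knowledge, the use of the third Robin condition to separate the two estimates is new.

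## 2. The optimal control problem and its decomposition

### 2.1. The network and the optimality system

Let $G$ be a finite metric graph without loops, with edges $(0,\ell_i)$, $i\in\mathcal I$, and nodes $n_j$. The edges meeting at $n_j$ form the set $\mathcal I_j$. For $i\in\mathcal I_j$ we put $d_{ij}=-1$ if $n_j$ is the end $x=0$, and $d_{ij}=1$ if it is the end $x=\ell_i$. A node is simple, $j\in\mathcal J^{\rm S}$, if $|\mathcal I_j|=1$, and multiple, $j\in\mathcal J^{\rm M}$, otherwise.

Flow controls $q_i(n_j)=u_j$ act at the nodes of a set $\mathcal J^{\rm u}\subset\mathcal J^{\rm S}$. We assume that no edge has two controlled ends, which is automatic in a connected network with more than one edge. At the remaining simple nodes, if any, the flow or the pressure is prescribed.

Let $\alpha_i,\beta_i,\nu>0$, $\kappa_i\ge0$ and $f_i^1,f_i^2,p_i^0,q_i^0\in L^2(0,\ell_i)$. The friction term $g_i(x;s)$ is measurable in $x$ and $C^1$ in $s$, with $g_i(\cdot;0)\in L^2$, $\partial_qg_i(\cdot;0)\in L^\infty$ and

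$$
\partial_qg_i(x;s)\ge0,\qquad |\partial_qg_i(x;s)-\partial_qg_i(x;t)|\le L_i|s-t|. \tag{1}
$$

These are the monotonicity assumption (18) of LMSS and the Lipschitz bound used in their Section 6.3. The gas model has $g_i(x;s)=\gamma_i(x)s|s|$ with $0\le\gamma_i\in L^\infty$, so that $L_i=2\|\gamma_i\|_\infty$. The cost

$$
\sum_{i\in\mathcal I}\frac{\kappa_i}{2}\left(\|p_i-p_i^0\|^2+\|q_i-q_i^0\|^2\right)+\frac\nu2\sum_{j\in\mathcal J^{\rm u}}u_j^2
$$

leads to the following system for $z=(p,q,\phi,\psi)$, where a prime denotes $\partial_x$.

**System 1.** Optimality system. On each edge,

$$
\begin{aligned}
\beta_ip_i+q_i'&=f_i^1, &\qquad \beta_i\phi_i-\psi_i'&=-\kappa_i(p_i-p_i^0),\\
\alpha_iq_i+p_i'+g_i(x;q_i)&=f_i^2, &\qquad \alpha_i\psi_i-\phi_i'+\partial_qg_i(x;q_i)\psi_i&=-\kappa_i(q_i-q_i^0).
\end{aligned}
$$

- At a multiple node, $p$ and $\phi$ are continuous and $\sum_{i\in\mathcal I_j}d_{ij}q_i=\sum_{i\in\mathcal I_j}d_{ij}\psi_i=0$.
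- At a controlled node, $\psi_i=0$ and $\nu q_i+d_{ij}\phi_i=0$.
- At any other simple node, either $q_i$ is given and $\psi_i=0$, or $p_i$ is given and $\phi_i=0$.

This is System 5 of LMSS without valves and compressors, which is the setting of their iteration (24), (32) and of their Theorem 4. We have included the orientation $d_{ij}$ in the control law, and $\partial_qg_i$ multiplies $\psi_i$, as in their (32).

We write $H^1$ for the product of the spaces $H^1(0,\ell_i)^4$ and fix a solution $z^*\in H^1$ of System 1.

### 2.2. The nonoverlapping domain decomposition

Choose a set $\mathcal J^{\rm cut}\subset\mathcal J^{\rm M}$ and parameters $\sigma>0$, $\mu\ge0$. For a vector $v=(v_i)_{i\in\mathcal I_j}$ at a cut node, let

$$
(\mathcal Rv)_i:=\frac{2}{|\mathcal I_j|}\sum_{k\in\mathcal I_j}v_k-v_i .
$$

The map $\mathcal R$ fixes constant vectors and changes the sign of vectors with sum zero. It is therefore orthogonal. At a serial node it exchanges the two entries.

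A *sequence of iterates* is a sequence $z^1,z^2,\ldots$ in $H^1$ whose members satisfy System 1 except at the cut nodes, where instead

$$
\begin{aligned}
(\sigma p-\mu\phi-dq)^{l+1}&=\mathcal R(\sigma p-\mu\phi+dq)^l,\\
(\sigma\phi+\mu p+d\psi)^{l+1}&=\mathcal R(\sigma\phi+\mu p-d\psi)^l.
\end{aligned}\tag{2}
$$

Here $dq$ stands for $(d_{ij}q_i(n_j))_{i\in\mathcal I_j}$, and similarly for the other terms. We call the left-hand sides the Robin data of $z^{l+1}$. The Robin data of $z^1$ are the initial guess.

At serial nodes, (2) is the scheme of LMSS, who write $\lambda$ for $\sigma$ in their proof. The choice $\mathcal J^{\rm cut}=\mathcal J^{\rm M}$ decomposes the network into single edges, and smaller sets give sub-graphs.

## 3. Convergence

### 3.1. The error equations

In this section, $p,q,\phi,\psi$ denote the components of the error $\bar z^l:=z^l-z^*$. We omit the indices $i$ and $l$ where possible, and $\int_G$ is the sum of the integrals over all edges. Put

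$$
a:=\int_0^1\partial_qg(x;q^*+tq)\,{\rm d}t,\qquad b:=\partial_qg(x;q^*+q),\qquad k:=\kappa+\frac{b-\partial_qg(x;q^*)}{q}\,\psi^*,
$$

with $k:=\kappa$ where $q=0$. Subtracting the equations for $z^*$ from those for $z^l$ gives

$$
q'=-\beta p,\qquad p'=-(\alpha+a)q,\qquad \psi'=\beta\phi+\kappa p,\qquad \phi'=(\alpha+b)\psi+kq. \tag{3}
$$

By (1),

$$
a,b\ge0,\qquad |b-a|\le\tfrac12L|q|,\qquad |k-\kappa|\le L|\psi^*|. \tag{4}
$$

The errors satisfy the homogeneous nodal conditions at all uncut nodes. They also satisfy (2), because the constant sequence $z^*$ does.

Our positivity assumption is that, for all $l$ and almost everywhere on $G$,

$$
\sigma(\alpha+a)+\mu\kappa\ \ge\ \mu L\left(|\psi^*|+\tfrac12|\psi|\right). \tag{5}
$$

In our notation, the first of the four coefficients in (33) of LMSS is

$$
\sigma(\alpha+a)+\left(\mu-\tfrac12\sigma\right)\kappa-L\left(\left(\mu+\tfrac12\right)|\psi^*|+\mu|\psi|\right).
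$$

A term-by-term comparison shows that its positivity implies (5).

### 3.2. The state and the adjoint

Call a sequence $(X^l,Y^l)$ of pairs of edgewise $H^1$ functions a *Robin pair* if

$$
(X-dY)^{l+1}=\mathcal R(X+dY)^l
$$

at the cut nodes, while $X^l$ is continuous and $\sum_i d_{ij}Y_i^l=0$ at the other multiple nodes. Let $w^l$ collect the values of $(X-dY)^l$ at all cut nodes. Since $\mathcal R$ is orthogonal, $|w^{l+1}|^2-|w^l|^2$ is the sum of $4dX^lY^l$ over the edge ends at these nodes. The other multiple nodes contribute nothing to $\int_G(X^lY^l)'$. Summation over $l$ therefore yields

$$
\sum_{l=m}^n\Big(-\int_G(X^lY^l)'\,{\rm d}x+\sum_{\mathcal J^{\rm S}}dX^lY^l\Big)=\frac{|w^m|^2-|w^{n+1}|^2}{4}\le\frac{|w^m|^2}{4}. \tag{6}
$$

By (2), both

$$
(X_1,Y_1):=(\sigma p-\mu\phi,\ q)\qquad\text{and}\qquad(X_2,Y_2):=(\sigma\phi+\mu p,\ -\psi)
$$

are Robin pairs. Robin pairs form a vector space, so we may eliminate $\phi$. With $\rho:=\sqrt{\sigma^2+\mu^2}$, we obtain the third pair

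$$
(X_3,Y_3):=\frac\sigma\rho(X_1,Y_1)+\frac\mu\rho(X_2,Y_2)=\Big(\rho p,\ \frac{\sigma q-\mu\psi}{\rho}\Big). \tag{7}
$$

We measure the errors in the state, the adjoint and the Robin data by

$$
S^l:=\int_G(\beta p^2+\alpha q^2)\,{\rm d}x,\qquad A^l:=\int_G(\beta\phi^2+\alpha\psi^2)\,{\rm d}x,\qquad W^l:=|w_1^l|^2+|w_2^l|^2 .
$$

Note that $|w_3^l|^2\le W^l$.

*The state.* Let $F:=-X_1Y_1-X_3Y_3=\mu(p\psi+\phi q)-2\sigma pq$. From (3), and then from (4) and (5),

$$
\begin{aligned}
F'&=(2\sigma\beta+\mu\kappa)\,p^2+\big(2\sigma(\alpha+a)+\mu k\big)\,q^2+\mu(b-a)\,q\psi\\
&\ge\sigma(\beta p^2+\alpha q^2).
\end{aligned}\tag{8}
$$

At an uncontrolled simple node, $F=0$. At a controlled node, $dF=(2\sigma p\phi-\mu\phi^2)/\nu\le2\sigma p\phi/\nu$. Adding (6) for the first and third pairs, we find

$$
\sum_{l=m}^nS^l\le\frac{W^m}{2\sigma}+\sum_{l=m}^nU^l,\qquad U^l:=\frac2\nu\sum_{j\in\mathcal J^{\rm u}}(p\phi)(n_j). \tag{9}
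$$

*The adjoint.* Suppose that some $\varepsilon<\infty$, not necessarily small, satisfies

$$
\kappa\le\varepsilon\beta,\qquad \max\{a,\ b,\ \kappa+L|\psi^*|\}\le\varepsilon\alpha\qquad\text{a.e. on $G$, for all } l. \tag{10}
$$

Put $\tau:=\mu/\sigma$ and $K:=\varepsilon+\tau(1+\varepsilon)$. By (3), (4) and $K|st|\le\frac12s^2+\frac12K^2t^2$,

$$
\begin{aligned}
-\tfrac1\sigma(X_2Y_2)'&=\beta\phi^2+(\alpha+b)\psi^2+\tau\kappa p^2+(\kappa+\tau\beta)p\phi+\big(k-\tau(\alpha+a)\big)q\psi\\
&\ge\tfrac12(\beta\phi^2+\alpha\psi^2)-\tfrac12K^2(\beta p^2+\alpha q^2).
\end{aligned}
$$

The product $X_2Y_2$ vanishes at every simple node. Hence (6) gives

$$
\sum_{l=m}^nA^l\le\frac{W^m}{2\sigma}+K^2\sum_{l=m}^nS^l. \tag{11}
$$

*Passage to the limit.* Assume first that $\mathcal J^{\rm u}=\emptyset$, so that $U^l=0$. By (9) and $q'=-\beta p$, the flow errors are bounded in $H^1$, and thus uniformly. So $a$ and $b$ are bounded, and (10) holds for some $\varepsilon$.

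Under (10), the coefficients in (3) are bounded, whence $\|\bar z^l\|_{H^1}^2\le C(S^l+A^l)$. Here and below, $C$ denotes constants depending only on the network, the parameters and $\varepsilon$. Now (9) and (11) show that

$$
\sum_{l=m}^n\|\bar z^l\|_{H^1}^2\le CW^m,\qquad 1\le m\le n. \tag{12}
$$

Thus $\bar z^l\to0$ in $H^1$. As $H^1(0,\ell_i)$ embeds into $C[0,\ell_i]$, the traces converge too.

The rate also follows from (12). By (2), we have $W^{m+1}\le C\|\bar z^m\|_{H^1}^2$. The tails $T_m:=\sum_{l\ge m}\|\bar z^l\|_{H^1}^2$ therefore obey $T_{m+1}\le C(T_m-T_{m+1})$, that is, $T_{m+1}\le\frac{C}{C+1}T_m$. We have proved the following.

**Theorem 1** *Assume* (1), $\sigma>0$, $\mu\ge0$ *and* $\mathcal J^{\rm u}=\emptyset$. *For every sequence of iterates satisfying* (5), *there are $C_0>0$ and $\theta\in(0,1)$ such that*

$$
\|z^l-z^*\|_{H^1}\le C_0\theta^l\qquad\text{for all } l.
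$$

*The nodal traces of the state and of the adjoint converge at the same rate.*

**Remark 1** The energy of LMSS is the one obtained by adding (6) for the first and *second* pairs. Its dissipation contains the indefinite terms $\sigma(\kappa p\phi+kq\psi)$, even without friction. These are absent from (8). In particular, (5) holds automatically if $\mu=0$ or if all $L_i=0$, however large the weights $\kappa_i$ are.

### 3.3. Controlled nodes

It remains to bound $U^l$. Assume (10) and consider an edge with a controlled end. The substitution $x\mapsto\ell-x$, $(q,\psi)\mapsto(-q,-\psi)$ preserves the form of (3), so we may place that end at $x=0$. Put

$$
N:=\beta(p^2+\phi^2)+\alpha(q^2+\psi^2),\qquad Z:=\sqrt{\alpha/\beta},\qquad\omega:=\sqrt{\alpha\beta}.
$$

The characteristic variable $y:=\phi+Z\psi$ satisfies $y(0)=\phi(0)$ and

$$
y'=\omega y+e,\qquad e:=b\psi+kq+Z\kappa p,\qquad e^2\le3\varepsilon^2\alpha N.
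$$

Since $2\omega y^2+2ye\ge-e^2/(2\omega)$ and $2\omega|pq|\le N$, we have

$$
y^2\le\frac2\beta N,\quad (y^2)'\ge-\frac32\varepsilon^2ZN,\qquad\qquad p^2\le\frac1\beta N,\quad (p^2)'\ge-(1+\varepsilon)ZN.
$$

If $h\le c_1N$ and $h'\ge-c_2N$ with $c_1,c_2\ge0$, then averaging $h(0)=h(x)-\int_0^xh'$ over the edge gives $h(0)\le(c_1/\ell+c_2)\int_0^\ell N\,{\rm d}x$. We apply this to $p^2$ and $y^2$ and obtain

$$
|p\phi|(0)\le\eta\int_0^\ell N\,{\rm d}x,\qquad 
\eta:=\Big(\frac1{\beta\ell}+(1+\varepsilon)Z\Big)^{1/2}\Big(\frac2{\beta\ell}+\frac32\varepsilon^2Z\Big)^{1/2}. \tag{13}
$$

The positivity assumption for the controlled nodes is

$$
\nu>2(1+K^2)\,\eta_i\qquad\text{for every edge $i$ with a controlled end.} \tag{14}
$$

It implies $(1+K^2)U^l\le\vartheta(S^l+A^l)$ with a fixed $\vartheta<1$. By (11) and (9),

$$
(1-\vartheta)\sum_{l=m}^n(S^l+A^l)\le\frac{2+K^2}{2\sigma}\,W^m.
$$

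This gives (12) again, and with it the convergence and its rate.

**Theorem 2** *Assume* (1), $\sigma>0$ *and* $\mu\ge0$, *and allow flow controls as in Section 2.1. The conclusions of Theorem 1 hold for every sequence of iterates that satisfies* (5) *and, for some $\varepsilon$, both* (10) *and* (14).

**Remark 2** Theorems 1 and 2 together give Theorem 4 of LMSS. Theorem 1 covers the situation for which their estimate (33) is derived, under a weaker hypothesis. For controlled nodes they display no adjusted coefficients, but ask that $\alpha_i,\beta_i$ be large, depending on the flows, the adjoints and the errors.

In their model, $\alpha_i=1/\Delta t$ and $\beta_i$ is a fixed multiple of $\alpha_i$, so $Z_i$ does not depend on $\Delta t$. Suppose, more generally, that $Z_i$, $|q^*|$, $|\psi^*|$ and the errors $|q|$, $|\psi|$ are bounded by a number $B$. Then (5) holds once $\sigma\alpha_i\ge\frac32\mu L_iB$. As $\min_i\min\{\alpha_i,\beta_i\}\to\infty$, we may take $\varepsilon\to0$ in (10). Then $K\to\mu/\sigma$ and $\eta_i\to0$, so that (14) holds for any given $\nu>0$. Thus Theorem 2 applies for all sufficiently large $\alpha_i,\beta_i$, with a threshold depending on $B$.

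**Example 1** We show that (14) cannot be omitted. Take two edges, each running from a controlled node at $x=0$ to a common cut node at $x=\ell_i$. Let $g_i=0$, $\alpha_i=\beta_i=\kappa_i=\sigma=1$, $\mu=0$ and $\nu<1$, with zero data and $z^*=0$. Then (5) holds, (10) holds with $\varepsilon=1$, and the four coefficients in (33) of LMSS equal $\frac12,\frac12,1,\frac12$.

On either edge, the solutions satisfying the control conditions are

$$
\begin{aligned}
r&:=p+q=r_0e^{-x}, &\qquad \xi&:=\phi+\psi=\phi_0e^{x}+r_0\sinh x,\\
s&:=p-q=s_0e^{x}, &\qquad \zeta&:=\phi-\psi=\phi_0e^{-x}-s_0\sinh x,
\end{aligned}
$$

where $\phi_0=\nu(r_0-s_0)/2$. With $t:=e^{-2\ell}$, their values at the cut are characterized by

$$
2t\xi=\nu(r-ts)+(1-t)r,\qquad 2\zeta=\nu(r-ts)-(1-t)s.
$$

The Robin data $(s,\xi)$ thus determine the data $(r,\zeta)^\top=M(t)(s,\xi)^\top$ that are passed to the other edge. The matrix $M(t)$ is continuous on $[0,1]$, and

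$$
M(1)=\begin{pmatrix}1&2/\nu\\0&1\end{pmatrix},\qquad M(0)=\begin{pmatrix}0&0\\-1/2&0\end{pmatrix}.
$$

Two iterations multiply the Robin data of edge 2 by $M(t_1)M(t_2)$. The product $M(1)M(0)$ has the simple eigenvalue $-1/\nu<-1$. For small $\ell_1$ and large $\ell_2$, the iteration therefore diverges from suitable, arbitrarily small initial errors.

## 4. Wellposedness of the iteration

As in LMSS, the assumptions so far refer to a given sequence of iterates. Near $z^*$, they can be replaced by assumptions on $z^*$ alone. Put $a=b=\partial_qg(x;q^*)$ and set the errors to zero. Suppose that (5) then holds with a positive margin, uniformly on $G$, and that (10) and (14) hold for some $\varepsilon$. We say in this case that $z^*$ is *strictly admissible*.

Enlarge $\varepsilon$ slightly, keeping (14). Let $\mathcal B_\delta$ be the set of solutions $z$ of the edge equations of System 1 with $\|z-z^*\|_\infty<\delta$. By (1), for small $\delta$, conditions (5) and (10) hold for any two members of $\mathcal B_\delta$ in the roles of $z^l$ and $z^*$. The proof of (12) uses only the differences with indices $m,\dots,n$, since $w^{n+1}$ in (6) may be defined as $\mathcal R(X+dY)^n$. The case $m=n$ shows that two members of $\mathcal B_\delta$ coincide if their difference has zero Robin data and satisfies the homogeneous conditions at the uncut nodes.

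The edge equations are locally Lipschitz in $z$. Hence initial values $(z_i(0))_i\in\mathbb R^{4|\mathcal I|}$ near those of $z^*$ determine members of $\mathcal B_\delta$, continuously in the uniform norm. Map these initial values to the Robin data together with the residuals of the conditions at the uncut nodes. There are two such numbers per edge end, so the map takes values in $\mathbb R^{4|\mathcal I|}$. It is continuous and, as just shown, injective.

By the invariance of domain (Brouwer, 1912), a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ has open image. Consequently, there is $r>0$ such that all Robin data at distance less than $r$ from those of $z^*$ are attained by exactly one member of $\mathcal B_\delta$ satisfying the other nodal conditions.

If $z^1,\dots,z^n\in\mathcal B_\delta$ have been constructed, then (12) and (2) give $W^{n+1}\le CW^1$, with $C\ge1$ independent of $n$. For $CW^1<r^2$, the construction therefore continues indefinitely, and Theorem 2 applies.

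**Theorem 3** *Assume* (1), $\sigma>0$ *and* $\mu\ge0$, *and let $z^*$ be strictly admissible. For every sufficiently small $\delta>0$ and all initial Robin data close enough to those of $z^*$, there is exactly one sequence of iterates in $\mathcal B_\delta$. It converges to $z^*$ geometrically in $H^1$, and so do its nodal traces.*

## 5. Conclusion

We proved the convergence theorem of LMSS by applying the telescoping identity (6) to three Robin pairs. Two of them bound the state under the single positivity assumption (5), and the remaining one bounds the adjoint in terms of the state. Controlled nodes contribute one boundary term, which is absorbed under (10) and (14). The argument covers cuts at nodes of any degree and decompositions into sub-graphs, and it gives a geometric rate. Active compressors inside a sub-graph would produce further nodal terms and are not treated here.
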